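\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\ES}{\mathit{ES}_\Pi}
\newcommand{\LF}{\mathit{LF}_\Pi}

\title{\bf Elementary Sets from Models of the Reduct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gebser, Lee, and Lierler refined the Lin-Zhao theorem: to test whether a model of a finite propositional disjunctive program is stable, it is enough to check the loop formulas of elementary sets. They also identified the minimal nonempty unfounded sets as the elementarily unfounded ones. We give a short proof of both results, starting from the definition of a stable model. It rests on one observation: the conditions defining an outbound set for the relevant part of a program say exactly that some rule of the reduct is true, then false, then true along a chain of three interpretations. The difference between two consecutive models of the reduct is therefore elementary. The earlier characterizations of stability by unfounded sets and by loops are obtained along the way.
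\end{abstract}

\section{Introduction}

\citet{lin04} characterized the stable models of a nondisjunctive program in classical logic, by adding one formula for each loop to the program's completion. \citet{lee05} restated their theorem without completion, for disjunctive programs, and related it to the older description of stability by unfounded sets \citep{sac90,leo97}. \citet{geb05} then found that, for nondisjunctive programs, only some of the loops are needed.

\citet{gll06} simplified this last result and carried it over to disjunctive programs. They call a set \emph{elementary} if each of its nonempty proper subsets is ``outbound'' in it, which means that the head and body of some rule satisfy four intersection conditions. Their main theorem says that the loop formulas of elementary sets suffice. In its sharper form, it uses only singletons and the maximal elementary sets for the part of the program relevant to the given model. The proofs, published in \citep{gll11}, take Lee's theorem as given and go through several propositions on how external support passes between a set and its subsets.

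In this paper we show that these steps can be avoided, because the four conditions have a direct meaning in the reduct. Let $Z\subseteq Y\subseteq X$. Then $Z$ is outbound in $Y$ for the relevant part of the program exactly when some rule of the reduct relative to $X$ is
\[
 \text{true in } X,\qquad \text{false in } X\setminus Z,\qquad \text{true in } X\setminus Y .
\]
Now if $X$ is a model that is not stable, let $X\setminus Y$ be a maximal proper subset of $X$ satisfying the reduct. Every set strictly between the two violates some rule, and every rule is true at both ends. So $Y$ is elementary.

Section~\ref{sec:nd} states the results and illustrates this argument. Section~\ref{sec:dis} proves them for all finite propositional disjunctive programs, without relying on any earlier result. Section~\ref{sec:comp} compares the proof with the known ones.

\section{Nondisjunctive Programs}\label{sec:nd}

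\subsection{Review of Loop Formulas}

A \emph{nondisjunctive program} $\Pi$ consists of finitely many rules
\[
 a\ar B,F,
\]
where $a$ is a propositional atom, $B$ is a finite set of atoms, and $F$ is a finite set of expressions $\no b$. We read a rule as the implication $B\land F\to a$, and a set of atoms as the interpretation making just those atoms true. The \emph{reduct} $\Pi^X$ contains $a\ar B$ for each rule of $\Pi$ with $X\models F$. Thus $X\models\Pi$ iff $X\models\Pi^X$. The set $X$ is \emph{stable} if it is a minimal model of $\Pi^X$.

The \emph{dependency graph} has the atoms of $\Pi$ as vertices, and for each rule it has edges from the head to the elements of $B$. A \emph{loop} is a nonempty set of vertices inducing a strongly connected subgraph. In particular, single vertices are loops.

The \emph{external support formula} $\ES(Y)$ has a disjunct $B\land F$ for each rule with $a\in Y$ and $B\cap Y=\emptyset$. We call $Y$ \emph{externally supported} w.r.t.\ $X$ if $X\models\ES(Y)$, and \emph{unfounded} w.r.t.\ $X$ otherwise. The \emph{loop formula} $\LF(Y)$ is
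\[
 \textstyle\bigwedge_{a\in Y}a\;\to\;\ES(Y).
\]
So $X$ violates $\LF(Y)$ iff $Y$ is a subset of $X$ that is unfounded w.r.t.\ $X$.

\subsection{Elementary and Elementarily Unfounded Sets}

The following notions are from \citep{gll06}. For $Z\subseteq Y$, call a rule a \emph{witness} for $Z$ in $Y$ if
\[
 a\in Z,\qquad B\cap Z=\emptyset,\qquad B\cap(Y\setminus Z)\ne\emptyset .
\]
If $\Pi$ contains such a witness, $Z$ is \emph{outbound} in $Y$ for $\Pi$. A nonempty set $Y$ of atoms of $\Pi$ is \emph{elementary} for $\Pi$ if every $Z$ with $\emptyset\ne Z\subsetneq Y$ is outbound in $Y$ for $\Pi$.

Let $\Pi_X$ consist of the rules of $\Pi$ with $X\models B,F$. For brevity, we say that a set is \emph{$X$-elementary} if it is elementary for $\Pi_X$. A set of atoms of $\Pi$ is \emph{elementarily unfounded} w.r.t.\ $X$ if it is unfounded w.r.t.\ $X$ and is either a singleton or $X$-elementary.

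We can now state the main theorem. Conditions (a)--(c) come from \citep{lee05}, and (d)--(e$'$) were added in \citep[Theorem~1]{gll06}.

\begin{thm}\label{thm:main}
Let $\Pi$ be a nondisjunctive program, or a disjunctive program with the definitions of Section~\ref{sec:defs}. For any model $X$ of $\Pi$ consisting of atoms of $\Pi$, the following are equivalent:
\begin{itemize}
\item[(a)] $X$ is stable;
\item[(b)] $X\models\LF(Y)$ for every nonempty set $Y$ of atoms of $\Pi$;
\item[(b$'$)] no nonempty subset of $X$ is unfounded w.r.t.\ $X$;
\item[(c)] $X\models\LF(Y)$ for every loop $Y$ of $\Pi$;
\item[(d)] $X\models\LF(Y)$ for every $Y$ that is elementary for $\Pi$;
\item[(e)] $X\models\LF(Y)$ for every maximal $X$-elementary set $Y$, and for every $Y$ consisting of one atom of $\Pi$;
\item[(e$'$)] no subset of $X$ is elementarily unfounded w.r.t.\ $X$.
\end{itemize}
\end{thm}

Its companion is Proposition~5 of \citep{gll06}. Here $X$ need not be a model, and $Y$ need not be contained in $X$.

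\begin{thm}\label{thm:min}
Let $\Pi$ be as in Theorem~\ref{thm:main}, and let $X$ and $Y$ be sets of atoms. Then $Y$ is elementarily unfounded w.r.t.\ $X$ iff it is a minimal nonempty set of atoms of $\Pi$ that is unfounded w.r.t.\ $X$.
\end{thm}

To see how the proof works, take the running example of \citep{gll06}:
\[
 p\ar\no s\qquad p\ar r\qquad q\ar r\qquad r\ar p,q .
\]
The model $X=\{p,q,r\}$ is not stable, and $\{p\}$ is a maximal proper subset of $X$ satisfying the reduct. Their difference is $Y=\{q,r\}$, whose loop formula $q\land r\to\bot$ is violated by $X$. Removing only $q$ from $X$ falsifies $q\ar r$, and this rule is a witness for $\{q\}$ in $Y$. Removing only $r$ falsifies $r\ar p,q$, a witness for $\{r\}$ in $Y$. Hence $Y$ is elementary.

\section{Disjunctive Programs}\label{sec:dis}

\subsection{Review of the Definitions: Disjunctive Case}\label{sec:defs}

A \emph{disjunctive program} consists of finitely many rules
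\[
 A\ar B,F,
\]
where the head $A$ is a finite, possibly empty, set of atoms, read as a disjunction, and $F$ may also contain expressions $\no\no b$. The reduct contains $A\ar B$ whenever $X\models F$, and the dependency graph has edges from all elements of $A$ to all elements of $B$. Three further definitions change:
\begin{itemize}
\item $\ES(Y)$ has a disjunct $B\land F\land\bigwedge_{a\in A\setminus Y}\neg a$ for each rule with $A\cap Y\ne\emptyset$ and $B\cap Y=\emptyset$.
\item A rule is a witness for $Z$ in $Y$ if
\[
 A\cap Z\ne\emptyset,\quad A\cap(Y\setminus Z)=\emptyset,\quad B\cap Z=\emptyset,\quad B\cap(Y\setminus Z)\ne\emptyset .
\]
\item $Y$ is $X$-elementary if it is elementary for the program $\Pi_{X,Y}$, which consists of the rules with $X\models B,F$ and $A\cap(X\setminus Y)=\emptyset$.
\end{itemize}

For a nondisjunctive program, these changes do not affect either theorem. Indeed, a witness for a subset of $Y$ has its head in $Y$, so it belongs to $\Pi_{X,Y}$ iff it belongs to $\Pi_X$. The two meanings of ``$X$-elementary'' can thus differ only on singletons, which the theorems treat separately. From now on $\Pi$ is disjunctive.

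We note two immediate consequences of the definitions.
\begin{itemize}
\item[(N1)] An elementary set $Y$ is a loop. The set of atoms reachable within $Y$ from any $a\in Y$ has no witness in $Y$, so it is all of $Y$.
\item[(N2)] For $a\in Y$, a witness for $Y\setminus\{a\}$ in $Y$ has $a\in B$. If this witness belongs to $\Pi_{X,Y}$, then $a$ occurs in $\Pi_{X,Y}$ and $a\in X$.
\end{itemize}

\subsection{Outbound Sets and the Reduct}

The first part of the next lemma is well known (see Section~\ref{sec:comp}). The second is the observation from the introduction.

\begin{lemma}\label{lem}
Let $Z\subseteq Y\subseteq X$ be sets of atoms.
\begin{itemize}
\item[(i)] $Z$ is externally supported w.r.t.\ $X$ iff some rule of $\Pi^X$ is true in $X$ and false in $X\setminus Z$.
\item[(ii)] $Z$ is outbound in $Y$ for $\Pi_{X,Y}$ iff some rule of $\Pi^X$ is true in $X$, false in $X\setminus Z$, and true in $X\setminus Y$.
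\end{itemize}
\end{lemma}

\begin{proof}
Only rules $A\ar B,F$ with $X\models F$ matter, so fix such a rule. Since $X\setminus Z$ is the union of $X\setminus Y$ and $Y\setminus Z$, the rule $A\ar B$ is false in $X\setminus Z$ iff
\begin{equation}\label{eq:false}
 B\subseteq X,\quad B\cap Z=\emptyset,\quad A\cap(X\setminus Y)=\emptyset,\quad A\cap(Y\setminus Z)=\emptyset .
\end{equation}
In that case it is true in the larger set $X$ iff a head atom has been added, that is, $A\cap Z\ne\emptyset$. It is true in the smaller set $X\setminus Y$ iff a body atom has been removed, that is, $B\cap(Y\setminus Z)\ne\emptyset$.

By definition, (\ref{eq:false}) with the first of these two conditions says that the rule gives a disjunct of $\ES(Z)$ true in $X$. With both conditions, it says that the rule belongs to $\Pi_{X,Y}$ and is a witness for $Z$ in $Y$.
\end{proof}

\subsection{Elementary Sets and Stable Models}

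\begin{proof}[Proof of Theorem~\ref{thm:main}]
All rules of $\Pi^X$ are true in $X$. By Lemma~\ref{lem}(i), a subset $Y$ of $X$ is therefore unfounded iff $X\setminus Y\models\Pi^X$. So (a), (b), and (b$'$) are equivalent. They imply the other four conditions, which restrict (b) or (b$'$) to fewer sets.

Suppose that $X$ is not stable. As $X$ is finite, we can choose $Y\subseteq X$ so that $X\setminus Y$ is maximal among the proper subsets of $X$ satisfying $\Pi^X$. Then $Y$ is nonempty and unfounded, and $X$ violates $\LF(Y)$. If $\emptyset\ne Z\subsetneq Y$, then by maximality some rule of $\Pi^X$ is false in $X\setminus Z$. Like every rule of $\Pi^X$, it is true in $X$ and in $X\setminus Y$. By Lemma~\ref{lem}(ii), $Z$ is outbound in $Y$ for $\Pi_{X,Y}$. Hence $Y$ is elementary for $\Pi$, it is a loop by (N1), and it is a singleton or $X$-elementary by (N2). So (d), (c), and (e$'$) fail.

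To see that (e) fails too, suppose that some $W\supsetneq Y$ is $X$-elementary. Then $W\subseteq X$ by (N2), and Lemma~\ref{lem}(ii) for $Y\subseteq W\subseteq X$ gives a rule of $\Pi^X$ that is false in $X\setminus Y$, a contradiction.
\end{proof}

\citet{gll06} mention two variants of the theorem, and both follow.

First, (e) may be stated with the sets $Y$ that are maximal elementary sets for $\Pi_{X,Y}$. Every maximal $X$-elementary set is of this kind, because $\Pi_{X,Y}\subseteq\Pi_{X,W}$ when $Y\subseteq W$. This variant is thus implied by (b) and implies (e).

Second, the antecedent of $\LF(Y)$ may be replaced by $\bigvee_{a\in Y}a$. For nonempty $Y$ this strengthens the formula, so we need only check that a stable $X$ satisfies it. If $X\cap Y\ne\emptyset$, then some rule externally supports $X\cap Y$ by (b$'$). The same rule supports $Y$, because $B\subseteq X$.

\subsection{Elementarily Unfounded Sets and Minimality}

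\begin{proof}[Proof of Theorem~\ref{thm:min}]
Both sides require $Y$ to be a nonempty unfounded set of atoms of $\Pi$, and both hold if such a $Y$ is a singleton. So let $Y$ be unfounded with $|Y|>1$. By (N2), it remains to show that its nonempty proper subsets $Z$ are all outbound in $Y$ for $\Pi_{X,Y}$ iff they are all externally supported.

If $Y\subseteq X$, then by Lemma~\ref{lem}(i) every rule of $\Pi^X$ that is true in $X$ is true in $X\setminus Y$. The last requirement in Lemma~\ref{lem}(ii) is then redundant, so the two properties of $Z$ coincide.

Otherwise take $a\in Y\setminus X$. Both properties fail for $Z=Y\setminus\{a\}$. It is not outbound, by (N2). A rule externally supporting it would have $a\notin B$, since $B\subseteq X$, and so would also support $Y$.
\end{proof}

\subsection{Deciding Elementary Sets}\label{sec:dec}

The proofs of the two theorems are now complete. We add that Lemma~\ref{lem} also gives quick access to the recognition results of \citep{gll06}.

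Let $\Pi[Y]$ contain $A\cap Y\ar B\cap Y$ for each rule of $\Pi$ in which both intersections are nonempty. The same subsets are outbound in $Y$ for $\Pi[Y]$ as for $\Pi$, and both $\emptyset$ and $Y$ satisfy $\Pi[Y]$. Applying Lemma~\ref{lem}(ii) to $\Pi[Y]$ with $X=Y$, we get the following.

\begin{cor}\label{cor}
A nonempty set $Y$ of atoms of $\Pi$ is elementary for $\Pi$ iff $\emptyset$ and $Y$ are the only subsets of $Y$ that satisfy $\Pi[Y]$.
\end{cor}

\begin{prop}[\citealp{gll06}]
Given a disjunctive program $\Pi$ and a set $Y$, it is {\sf coNP}-complete to decide whether $Y$ is elementary for $\Pi$.
\end{prop}

\begin{proof}
Membership follows from Corollary~\ref{cor}. For hardness, take a CNF formula $\varphi$ over a set $V$ of atoms, and let $Y=V\cup\{t,f\}$ with $t,f$ new. Let $\Pi$ consist of $t\ar v$ and $v\ar f$ for all $v\in Y$, and of $P\cup\{f\}\ar N\cup\{t\}$ for each clause of $\varphi$ with positive atoms $P$ and negated atoms $N$. Then $\Pi[Y]=\Pi$. A nonempty proper subset of $Y$ satisfies $\Pi$ iff it contains $t$, omits $f$, and satisfies $\varphi$. So $Y$ is elementary iff $\varphi$ is unsatisfiable.
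\end{proof}

A program is \emph{head-cycle-free} \citep{ben94} if no head has two atoms in a common loop; nondisjunctive programs are a special case. The \emph{elementary subgraph} of $Y$ is built from the edgeless graph on $Y$ by repeating the following step as long as it adds edges: take a rule of $\Pi[Y]$ whose body lies in one strongly connected component, and add all edges from its head to its body.

\begin{prop}[\citealp{gll06}]\label{prop:graph}
A nonempty set $Y$ of atoms of a head-cycle-free program $\Pi$ is elementary for $\Pi$ iff its elementary subgraph is strongly connected.
\end{prop}

\begin{proof}
We use Corollary~\ref{cor}. A strongly connected component that no edge enters satisfies $\Pi[Y]$, so it equals $Y$ if $Y$ is elementary.

Conversely, let the subgraph be strongly connected. Then $Y$ is a loop, so each rule of $\Pi[Y]$ has a single head atom. Given $\emptyset\ne M\subsetneq Y$, consider the first step that adds an edge entering $M$. The rule used has its head outside $M$. Its body meets $M$ and lies in one component of a graph with no edge entering $M$, so it is contained in $M$. Thus $M$ violates $\Pi[Y]$.
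\end{proof}

\section{Comparison}\label{sec:comp}

The closest earlier proof is that of \citet{gll11}, whose numbering we use in this paragraph. It quotes the equivalence of (a)--(c) from \citep{lee05}. It reaches (d) by showing that the loop formula of every nonempty set is entailed by that of an elementary subset (Proposition~4). This requires finding an elementary subset that is not outbound, and transferring external support from that subset to the whole set (Proposition~2). Conditions (e) and (e$'$) have a separate development: proper nonempty subsets of an $X$-elementary set are externally supported (Proposition~5), and minimal nonempty unfounded sets are elementarily unfounded (Theorem~2).

That proof can be shortened with its own ingredients, by applying the last-mentioned theorem to a minimal nonempty unfounded subset of $X$ in order to get (d). This is the shortest route we know from the literature, and it selects the same set $Y$ as ours. Written out in full, it still needs three separate arguments about rules: one relating the reduct to external support, one leading from external support to outboundness, and one leading back. Here all three are replaced by writing down once, in (\ref{eq:false}), when a rule is false. A witness no longer has to be checked condition by condition, since any rule violated between two models of the reduct is one. In particular, our proof of Theorem~\ref{thm:main} does not use Theorem~\ref{thm:min}.

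Several ingredients are not ours. Lemma~\ref{lem}(i) is the familiar link between unfounded sets and the reduct; see \citep{sac90,leo97,lee05} and, for arbitrary formulas, \citep{fer06}. Maximal proper submodels of the reduct appear in the UE-models of \citet{eit03}. \citet{geb08} related them to elementary sets, building on the result stated here as Theorem~\ref{thm:min}. \citet{ji14} and \citet{ji15} give alternative definitions of elementary loops and study the smaller class of proper loops, which we do not treat. What we add is Lemma~\ref{lem}(ii), which we have not seen stated before, and the proofs based on it.

In Section~\ref{sec:dec}, the rules $v\ar f$ are the saturation device of \citet{eit95}. Both this device and the projection of rules onto a set of atoms are used by \citet{ang14}. The proof of Proposition~\ref{prop:graph} is the argument of Gebser, Lee, and Lierler, restated in terms of models of $\Pi[Y]$.

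\section{Conclusion}

For finite propositional disjunctive programs, external support and outboundness can both be read off from the reduct. The first says that a rule turns from true to false as atoms are removed. The second says that it turns true again when more atoms are removed. With this reading, the characterizations of stable models by loops, elementary sets, maximal elementary sets for the relevant part of the program, and elementarily unfounded sets all follow from one choice of a maximal proper submodel of the reduct.

\end{document}
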